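\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\oms}{\overline\omega}
\DeclareMathOperator{\diag}{diag}

\title{An Iterative Method for Consistent Sparse Linear Systems\\
with Small Componentwise Backward Error in Mean Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized iterative algorithm for any consistent real linear system, of any shape and rank. It returns a Gaussian random vector that meets the Oettli--Prager criterion with tolerance $\epsilon$ in every equation, when absolute values are replaced by root mean squares and an underflow threshold $\eta$ is allowed. In exact arithmetic the expected cost is $O(\cN_A L^4/\epsilon)$. Here $\cN_A$ is the number of nonzero coefficients, and $L$ is logarithmic in the dimension, the norm of a solution, $1/\epsilon$ and $1/\eta$. Conditioning enters only through this logarithm. Among methods that pass information along the nonzero coefficients and share few global bits, the rate is optimal up to logarithmic factors. For such methods the mean square cannot be dropped: a single vector with error $1/2$ in every equation can require polynomially many iterations in the dimension.
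\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a real system of linear equations
\begin{equation}\label{eq:ls}
 Ax=b,
\end{equation}
where $A=(a_{ij})$ is an $m_1\times m_2$ matrix with $\cN_A$ nonzero elements, and put $m=m_1+m_2$. We assume that a solution $x^*$ exists, and nothing about the shape, rank or signs of $A$. To exclude trivial cases, let $b\neq0$ and let $A$ have no zero row or column. A product with $A$ costs $O(\cN_A)$ flops. We ask what a small number of such products can achieve for \emph{every} system.

The classical methods need assumptions even to converge: for instance diagonal dominance for Jacobi, or definiteness for conjugate gradients and restarted GMRES; see \cite{saad}. Chae and Walker \cite{cw} pointed out the lack of an efficient iteration for arbitrary sparse systems. They embedded \eqref{eq:ls} in a nonnegative system, shifted the unknowns by a large constant and applied the EM algorithm of \cite{vl}. This removes the conditions for convergence. However, their geometric rate deteriorates with the square of the norm of the inverse matrix. Their other rate concerns the Kullback--Leibler divergence of the shifted system, which compares the residual with the size of the shift.

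For the relative residual, dependence on conditioning is unavoidable. Derezi\'nski, Epperly and Meyer \cite{dem} showed that order $\kappa\log(1/\epsilon)$ products with $A$ and $A^T$ are needed for condition number $\kappa$. Backward errors behave differently. Derezi\'nski, Nakatsukasa and Rebrova \cite{dnr} reach \emph{normwise} backward error $\epsilon$ with $O(\epsilon^{-1/2})$ products for positive semidefinite systems, and with $O(\epsilon^{-1})$ products, up to a logarithmic factor, for general square systems; see also \cite{cemmu}.

A normwise backward error says little about a sparse or badly scaled system. It permits perturbations that fill in zeros and overwhelm small coefficients. For example, if $A=\diag(1,\tau)$ with small $\tau>0$ and $b=(1,1)^T$, then $x=(0,1/\tau)^T$ has normwise backward error at most $\tau$, yet it ignores the first equation. The standard criterion for sparse systems is therefore the \emph{componentwise backward error} \cite{op,add},
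\begin{equation}\label{eq:omega}
 \omega(x)=\max_i\omega_i(x),\qquad
 \omega_i(x)=\frac{|(Ax-b)_i|}{\sum_j|a_{ij}|(|x_j|+\eta)+|b_i|}.
\end{equation}
Here $\eta\in(0,1]$ is an underflow threshold, which should be thought of as very small. By the theorem of Oettli and Prager (Theorem 7.3 of \cite{higham}), applied to each row, $x$ solves a system $(A+\Delta A)x=b+\Delta b$ exactly, where
\begin{equation}\label{eq:op}
 |\Delta a_{ij}|\le\omega_i(x)|a_{ij}|,\qquad
 |\Delta b_i|\le\omega_i(x)\Big(|b_i|+\eta\sum_j|a_{ij}|\Big).
\end{equation}
Thus zeros are preserved, and each coefficient changes by a small relative amount.

The difficulty is that the accuracy required of each equation depends on the sizes of the components of the answer. If a bound $\xi\ge|x^*|$ is given, Sherman's method for $\ell_\infty$ regression \cite{sherman,jt} finds $x$ with $|Ax-b|\le\epsilon|A|\xi$ in about $1/\epsilon$ iterations. But a sharp $\xi$ is not available in advance, and the computed $x$ may be much smaller than $\xi$. Skeel's scaling \cite{skeel79} also requires $|x^*|$, and his theorem on iterative refinement \cite{skeel80} assumes that the system is not too ill conditioned.

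We show that the difficulty disappears if the answer is allowed to be a distribution. For a random vector $x$, define the \emph{mean square componentwise backward error}
\begin{equation}\label{eq:oms}
 \oms(x)=\max_i\frac{\{\bbE(Ax-b)_i^2\}^{1/2}}
 {\sum_j|a_{ij}|\{(\bbE x_j^2)^{1/2}+\eta\}+|b_i|}.
\end{equation}
It equals $\omega(x)$ when $x$ is not random. For $\epsilon\in(0,1/2]$ and any solution $x^*$, let
\begin{equation}\label{eq:L}
 L=\log_2\frac{m(1+\|x^*\|)}{\epsilon\eta}.
\end{equation}
Our main result, Theorem \ref{thm:main}, is that a Gaussian vector with $\oms(x)\le\epsilon$ can be computed for every consistent system in $O(\cN_AL^4/\epsilon)$ expected flops of exact arithmetic. For fixed $\epsilon$, this is nearly linear in $\cN_A$ whenever $\|x^*\|$ and $1/\eta$ are at most quasi-polynomial in $m$. We know of no earlier componentwise guarantee for general systems at such a cost.

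The criterion \eqref{eq:oms} keeps the two main uses of \eqref{eq:omega}. The mean of $x$ obeys Skeel's forward error bound under the usual hypotheses (Theorem \ref{thm:forward}). Also, one draw of $x$ solves exactly a perturbed system in which every coefficient of $A$ has expected relative change $O(\epsilon\log(1/\epsilon))$ (Theorem \ref{thm:draw}).

We also prove limits for \emph{local} methods, a class that contains Jacobi, the algorithm of \cite{cw}, and unpreconditioned Krylov methods with inner products of finite precision. In this class the rate $1/\epsilon$ is optimal up to logarithmic factors, $\eta$ cannot be taken to be zero, and $\oms$ cannot be replaced by $\omega$ (Theorems \ref{thm:lower} and \ref{thm:local}).

The inner iteration is a version of Sherman's area convexity method. The new ingredient is the outer iteration, which finds the scale of each unknown. It doubles a random ensemble repeatedly and corrects its residual, while one random multiple of the exact solution is kept invisible to every correction. Amplifying a null vector from an arbitrary start is the idea of inverse iteration \cite{pw}. Spending a fresh random sketch \cite{jl} at each adaptive step is familiar from robust streaming algorithms \cite{bjwy}. Solvers that return Gaussian distributions have been studied for uncertainty quantification; see \cite{cior}.

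Section \ref{sec:main} develops the algorithm. Section \ref{sec:comparison} compares it with other methods and contains the lower bounds, and Section \ref{sec:discussion} lists what remains open.

\subsection*{Notation}
Inequalities and absolute values of vectors and matrices are componentwise. We write $\bone$ for a vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of arrays. The $j$th row of a matrix $X$ is $X_j$, and $|X|_2$ is the \emph{vector} with components $\|X_j\|$. For a random vector, $|x|_2$ is the vector with components $(\bbE x_j^2)^{1/2}$. In both cases the triangle inequality gives $|BX|_2\le|B|\,|X|_2$.

A Gaussian vector is stored as a matrix $C$ with $x=C\gamma$. The first component of $\gamma$ is $1$ and the others are independent standard normal variables. Since $\bbE\gamma\gamma^T=I$, we have $|x|_2=|C|_2$ and $|Ax-b|_2=|AC-be_1^T|_2$, so $\oms(x)$ can be evaluated from $C$. The expectations in \eqref{eq:oms} are over $\gamma$, with $C$ fixed. Arithmetic is exact, and an elementary function or a normal variate counts as one flop.

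\section{An iterative algorithm with a guaranteed rate}\label{sec:main}

\subsection{Algorithm for systems with known magnitudes}

Let $B$ be an $n_1\times n_2$ matrix with no zero row or column. We first solve $BX=R$ approximately, where $R$ has $K$ columns and a bound $\xi>0$ for the row norms of a solution is given. Put
\[
 D=\diag(|B|\xi),\qquad M=D^{-1}B\diag(\xi),\qquad\widetilde R=D^{-1}R,
\]
so that each row of $|M|$ sums to one. For $U\in\bbR^{n_1\times K}$ and $Q\in\bbR^{n_2\times K}$, define
\[
 p_i=\cosh\|U_i\|,\qquad c_j=\sum_i|M_{ij}|p_i,\qquad
 s_j=(\|Q_j\|^2+c_j^2)^{1/2},\qquad H(U,Q)=\sum_js_j.
\]
The function $H$ is smooth, with gradient $\nabla H=(W,Y)$ given by
\begin{equation}\label{eq:grad}
 W_i=\Big(\sum_j|M_{ij}|\frac{c_j}{s_j}\Big)\frac{\sinh\|U_i\|}{\|U_i\|}\,U_i,
 \qquad Y_j=\frac{Q_j}{s_j},
\end{equation}
where $W_i=0$ if $U_i=0$. In particular, $\|W_i\|\le p_i$ and $\|Y_j\|\le1$.

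Algorithm \ref{alg:box} takes extragradient steps \cite{korpelevich} built from $H$. For $K=1$, the rate in the next theorem is known from \cite{sherman,jt}, and weighting the columns by $|M|^Tp$ is Sherman's idea. We include a proof because we need Euclidean row norms and, in Section \ref{sec:comparison}, an iteration without global normalization.

\begin{algorithm}[ht]
\caption{${\rm BOX}(B,R,\xi,N)$}\label{alg:box}
\begin{algorithmic}[1]
\State form $M$ and $\widetilde R$, and set $U\gets0$, $Q\gets0$, $S\gets0$
\For{$n=1,\ldots,N$}
 \State $(W,Y)\gets\nabla H(U,Q)$
 \State $(W',Y')\gets\nabla H\big(U+(MY-\widetilde R)/6,\ Q-M^TW/6\big)$
 \State $U\gets U+(MY'-\widetilde R)/6$, \quad $Q\gets Q-M^TW'/6$, \quad $S\gets S+Y'$
\EndFor
\State \Return $E=\diag(\xi)S/N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:box}
Assume that $R=BX$ for some $X$ with $|X|_2\le\xi/2$. Then the output of Algorithm \ref{alg:box} satisfies
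\[
 |BE-R|_2\le\frac{6\log(4n_1)}{N}\,|B|\xi .
\]
\end{theorem}

\begin{proof}
Let $Y^*=\diag(\xi)^{-1}X$, so that $MY^*=\widetilde R$ and $\|Y^*_j\|\le1/2$. Define
\[
 G(U,Q)=H(U,Q)-\langle Q,Y^*\rangle,\qquad\cJ(w,y)=(My,-M^Tw).
\]
The map $\cJ$ is skew-symmetric, and one iteration takes $z=(U,Q)$ to $z^+$, where
\[
 z'=z+\tfrac16\cJ\nabla G(z),\qquad z^+=z+\tfrac16\cJ\nabla G(z').
\]
We show that $G(z^+)\le G(z)$.

Let dots denote derivatives along a line with direction $(u,q)$. The gradient of $p_i$ has norm at most $p_i$, and its Hessian lies between $0$ and $p_iI$. Put $h_j=\sum_i|M_{ij}|p_i\|u_i\|^2$. Then $0\le\ddot c_j\le h_j$, and $\dot c_j^2\le c_jh_j$ by the Cauchy--Schwarz inequality. Also,
\[
 s_j\ddot s_j=\|q_j\|^2+\dot c_j^2-\dot s_j^2+c_j\ddot c_j,
 \qquad\dot s_j^2\le\|q_j\|^2+\dot c_j^2 .
\]
Since $s_j\ge c_j$, we obtain $0\le\ddot s_j\le\|q_j\|^2/c_j+2h_j$. Hence $G$ is convex and
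\begin{equation}\label{eq:hess}
 \ddot G\le2\sum_ip_i\|u_i\|^2+\sum_j\|q_j\|^2/c_j .
\end{equation}

Now fix $p$ and $c$ at their values at $z$, and introduce the dual pair of norms
\[
 \|(u,q)\|_z^2=\sum_ip_i\|u_i\|^2+\sum_j\frac{\|q_j\|^2}{c_j},\qquad
 \|(w,y)\|_*^2=\sum_i\frac{\|w_i\|^2}{p_i}+\sum_jc_j\|y_j\|^2 .
\]
By Cauchy--Schwarz,
\[
 \|(My)_i\|^2\le\sum_j|M_{ij}|\,\|y_j\|^2,\qquad
 \|(M^Tw)_j\|^2\le c_j\sum_i|M_{ij}|\,\|w_i\|^2/p_i,
\]
and so $\|\cJ(w,y)\|_z\le\|(w,y)\|_*$.

Let $\Omega$ be the convex set of points $(\widehat U,\widehat Q)$ with $|\widehat U-U|_2\le\bone$. On $\Omega$, each $p_i$ and $c_j$ is within a factor $e$ of its value at $z$. Thus \eqref{eq:hess} gives $\ddot G\le6\|(u,q)\|_z^2$ on $\Omega$. The rows of $MY-\widetilde R$ and $MY'-\widetilde R$ have norm at most $3/2$, so $z',z^+\in\Omega$.

Define $\phi(a)=G(a)-G(z')-\langle\nabla G(z'),a-z'\rangle\ge0$ and
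\[
 \Delta=(w,y)=\nabla\phi(z)=\nabla G(z)-\nabla G(z').
\]
Since $\|w_i\|\le(1+e)p_i$, the point $a=z-\frac16\big((w_i/p_i)_i,(c_jy_j)_j\big)$ lies in $\Omega$. Taylor's theorem at $z$ and at $z'$ gives
\[
 0\le\phi(a)\le\phi(z)-\tfrac1{12}\|\Delta\|_*^2,\qquad
 \phi(z^+)\le3\big\|\tfrac16\cJ\Delta\big\|_z^2\le\tfrac1{12}\|\Delta\|_*^2 .
\]
By skew-symmetry, $\langle\nabla G(z'),z^+-z\rangle=0$. Therefore $G(z^+)-G(z)=\phi(z^+)-\phi(z)\le0$.

At the start $G=n_1$, and at every point
\[
 G\ge\tfrac12\sum_js_j\ge\tfrac12\sum_jc_j=\tfrac12\sum_ip_i.
\]
So the final $U$ has $\cosh\|U_i\|\le2n_1$, which implies $\|U_i\|\le\log(4n_1)$. Finally, $U=(MS-N\widetilde R)/6$, and hence $BE-R=6DU/N$.
\end{proof}

Algorithm \ref{alg:box} is defined whether or not the assumption of the theorem holds. Its output is a function of $B$, $R$, $\xi$ and $N$ alone. In particular, it is never told $X$.

\subsection{Homogeneous systems}

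We next look for an approximate solution of $BZ=0$ with no information about magnitudes. Given any matrix $X_t$, Theorem \ref{thm:box} supplies a correction $E$ for which the residual of $X_{t+1}=2(X_t-E)$ is small compared with $|B|\,|X_t|_2$. If all the stages are placed side by side, each residual after the first is therefore small compared with the magnitudes in the preceding stage.

The danger is that the corrections cancel $X_t$, so that nothing grows. A correction cannot detect an exact null vector through the residual, but it could do so through the bound $\xi$. Algorithm \ref{alg:null} prevents this by computing $\xi$ from a few random combinations of the columns of $X_t$. There are enough columns that one combination is never examined.

\begin{algorithm}[ht]
\caption{${\rm NULL}(B,\epsilon,T)$}\label{alg:null}
\begin{algorithmic}[1]
\State $k\gets\lceil4\log(16n_2T)\rceil$, \quad $K\gets kT+1$, \quad $N\gets\lceil96\log(4n_1)/\epsilon\rceil$
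\State draw $X_0\in\bbR^{n_2\times K}$ with independent normal elements of mean $0$ and variance $1/K$
\For{$t=0,\ldots,T-1$}
 \State draw $\Gamma_t\in\bbR^{K\times k}$ with independent normal elements of mean $0$ and variance $1/k$
 \State $\xi_t\gets4|X_t\Gamma_t|_2+\bone$
 \State $X_{t+1}\gets2\{X_t-{\rm BOX}(B,BX_t,\xi_t,N)\}$
\EndFor
\State \Return $Z=(X_0,X_1,\ldots,X_T)\in\bbR^{n_2\times K(T+1)}$
\end{algorithmic}
\end{algorithm}

In this subsection, subscripts on $X$, $\Gamma$ and $\xi$ number the stages.

\begin{theorem}\label{thm:null}
Let $0<\epsilon\le1$ and $T\ge1$, and let $Z$ be the output of Algorithm \ref{alg:null}.
\begin{enumerate}
\item[(i)] With probability at least $3/4$,
\begin{equation}\label{eq:null}
 |BZ|_2\le\epsilon|B|\,|Z|_2+3\sqrt T\,|B|\bone .
\end{equation}
\item[(ii)] For every unit vector $d$ with $Bd=0$, every index $j$ and every $\alpha>0$,
\[
 \pr\big(\|Z_j\|<\alpha\,2^T|d_j|/\sqrt K\big)\le\alpha .
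\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Chernoff bounds for a $\chi^2_k$ variable give
\[
 \pr(\chi^2_k\le k/4)\le(e^{3/4}/4)^{k/2}\le e^{-k/4},\qquad
 \pr(\chi^2_k\ge4k)\le(4e^{-3})^{k/2}\le e^{-k/4}.
\]
The matrix $\Gamma_t$ is independent of $X_t$. Hence, outside an event of probability at most $3n_2Te^{-k/4}<1/4$,
\[
 |X_0|_2\le2\cdot\bone,\qquad
 \tfrac12|X_t|_2\le|X_t\Gamma_t|_2\le2|X_t|_2\quad(0\le t<T).
\]
In that case $2|X_t|_2\le\xi_t\le8|X_t|_2+\bone$, and Theorem \ref{thm:box} gives
\[
 |BX_{t+1}|_2\le\frac\epsilon8|B|\xi_t\le\epsilon|B|(|X_t|_2+\bone).
\]
In each row, take the Euclidean norm over $t=0,\ldots,T-1$. By Minkowski's inequality,
\[
 |B(X_1,\ldots,X_T)|_2\le\epsilon|B|(|Z|_2+\sqrt T\,\bone).
\]
Adding $|BX_0|_2\le2|B|\bone$ proves \eqref{eq:null}.

(ii) Condition on $\Gamma_0,\ldots,\Gamma_{T-1}$, which are independent of $X_0$. Together they have $kT<K$ columns, so there is a unit vector $v\in\bbR^K$ with $v^T\Gamma_t=0$ for all $t$. Write
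\[
 X_0=X_0'+g\,dv^T,\qquad g=d^TX_0v .
\]
This is an orthogonal decomposition of an isotropic Gaussian matrix. Thus $g$ is normal with variance $1/K$ and is independent of $X_0'$.

Let $(X_t')$ be the sequence that the algorithm produces from $X_0'$ with the same matrices $\Gamma_t$. We claim that
\begin{equation}\label{eq:hidden}
 X_t=X_t'+2^tg\,dv^T,\qquad0\le t\le T.
\end{equation}
If this holds at stage $t$, then $BX_t=BX_t'$ because $Bd=0$, and $X_t\Gamma_t=X_t'\Gamma_t$ because $v^T\Gamma_t=0$. The two runs call BOX with identical arguments and subtract the same correction. This proves \eqref{eq:hidden} at stage $t+1$.

It follows that
\[
 \|Z_j\|\ge|(X_Tv)_j|=|(X_T'v)_j+2^Td_jg|,
\]
where $X_T'$ is independent of $g$. If $d_j\ne0$, the event in (ii) therefore confines $g$ to an interval of length $2\alpha/\sqrt K$ determined by $X_0'$. The density of $g$ is at most $\sqrt{K/(2\pi)}$, so the probability is at most $\alpha$. If $d_j=0$, the event is empty.
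\end{proof}

\subsection{General linear systems}

We apply Algorithm \ref{alg:null} to $B=(-b,A)$, with columns numbered $0,1,\ldots,m_2$. This matrix annihilates $(1,x^{*T})^T$. So the row $Z_0$ is exponentially large in $T$, and the last term of \eqref{eq:null} is negligible in comparison. It remains to normalize the zeroth coordinate to one.

For a nonzero row vector $y$, put $u=y^T/\|y\|$ and define the matrix
\[
 \Phi(y)=\|y\|^{-1}\,(u,\ I-uu^T).
\]
Then $y\Phi(y)=e_1^T$ and $\Phi(y)\Phi(y)^T=\|y\|^{-2}I$. Hence, for every row vector $w$,
\begin{equation}\label{eq:Phi}
 y\Phi(y)\gamma=1,\qquad\{\bbE(w\Phi(y)\gamma)^2\}^{1/2}=\|w\|/\|y\| .
\end{equation}
The result can be tested, so Algorithm \ref{alg:general} needs no bound for $\|x^*\|$.

\begin{algorithm}[ht]
\caption{Algorithm for a consistent system}\label{alg:general}
\begin{algorithmic}[1]
\State {\bf Input}: $A$, $b$, $\epsilon$ and $\eta$
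\For{$T=24,48,96,\ldots$}
 \For{five independent attempts}
  \State $Z\gets{\rm NULL}((-b,A),\epsilon/2,T)$
  \If{$Z_0\ne0$}
   \State $C\gets$ rows $1,\ldots,m_2$ of $Z\Phi(Z_0)$
   \If{$\oms(C\gamma)\le\epsilon$} \Return $C$ \EndIf
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume that $Ax^*=b$, $0<\epsilon\le1/2$ and $0<\eta\le1$, and let $L$ be given by \eqref{eq:L}. Then Algorithm \ref{alg:general} stops with probability one and returns a Gaussian vector $x=C\gamma$ with $\oms(x)\le\epsilon$. In exact arithmetic, the expected number of flops is $O(\cN_AL^4/\epsilon)$, with an absolute constant.
\end{theorem}

\begin{proof}
We first show that an attempt with $T\ge\max\{24,2L\}$ succeeds with probability at least $1/2$. Let $d$ be the unit vector in the direction of $(1,x^{*T})^T$, so that $d_0\ge1/(1+\|x^*\|)$. By Theorem \ref{thm:null} with $\alpha=1/4$, there is probability at least $1/2$ that \eqref{eq:null} holds with $\epsilon/2$ in place of $\epsilon$ and that
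\[
 \|Z_0\|\ge\frac{2^T}{4\sqrt K(1+\|x^*\|)} .
\]
Since $m\ge2$ and $T\ge24$, we have $k\le mT$, and so $\sqrt{KT}\le mT^{3/2}$. Moreover $2^{T/2}\ge24T^{3/2}$ and $2^{T/2}\ge2^L$. Thus
\[
 \frac{3\sqrt T}{\|Z_0\|}\le\frac{12mT^{3/2}(1+\|x^*\|)}{2^T}\le\frac{\epsilon\eta}2 .
\]
Let $z=Z\Phi(Z_0)\gamma$. By \eqref{eq:Phi}, we have $z=(1,x^T)^T$, $|z|_2=|Z|_2/\|Z_0\|$ and $|Bz|_2=|BZ|_2/\|Z_0\|$. Since $Bz=Ax-b$, dividing \eqref{eq:null} by $\|Z_0\|$ gives
\[
 |Ax-b|_2\le\frac\epsilon2(|A|\,|x|_2+|b|)+\frac{\epsilon\eta}2(|A|\bone+|b|)
 \le\epsilon\{|A|(|x|_2+\eta\bone)+|b|\}.
\]
This says that $\oms(x)\le\epsilon$.

For the cost, note that $m\le2\cN_A$. By \eqref{eq:grad}, one iteration of Algorithm \ref{alg:box} takes $O(\cN_AK)$ flops, and an attempt has $TN$ such iterations. The sketches take $O(mKkT)$ flops. Forming $C$, which is a rank-one update, and testing it take $O(\cN_AKT)$ flops. We have $k=O(T+L)$, $K=O((T+L)^2)$ and $N=O(L/\epsilon)$. So an attempt costs $O(\cN_AT(T+L)^3/\epsilon)$.

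Let $T_*=O(L)$ be the first value of $T$ in the loop that is at least $2L$. The attempts with $T\le T_*$ cost $O(\cN_AL^4/\epsilon)$ in total. The value $2^jT_*$ is reached with probability at most $32^{-j}$ and costs $O(16^j\cN_AL^4/\epsilon)$. Summing over $j$ completes the proof.
\end{proof}

The matrix is used only through products with $A$, $|A|$ and their transposes. This is the same access as in \cite{cw}, where the positive and negative parts of $A$ are applied separately. An attempt with $T=O(L)$ stores $O(\cN_A+mL^3)$ numbers.

If \eqref{eq:ls} has no solution, the theorem can be applied to the system $r+Ax=b$, $A^Tr=0$. It is always consistent, has $2\cN_A+m_1$ nonzero coefficients, and characterizes the least squares solutions. The backward error then refers to this enlarged system.

\subsection{Interpretation of the output}

We first show that $\oms$ gives the forward error bound usually derived from $\omega$; compare \cite{skeel79} and Chapter 7 of \cite{higham}.

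\begin{theorem}\label{thm:forward}
Assume that $A$ is nonsingular and $\oms(x)\le\epsilon$. Let $F=|A^{-1}|\,|A|$, and assume that the spectral radius of $\epsilon F$ is less than one. Then
\[
 |\bbE x-x^*|\le|x-x^*|_2\le\epsilon(I-\epsilon F)^{-1}F(2|x^*|+\eta\bone).
\]
\end{theorem}

\begin{proof}
The first inequality is Jensen's. Put $h=|x-x^*|_2$. Since $|x|_2\le|x^*|+h$ and $|b|\le|A|\,|x^*|$,
\[
 h\le|A^{-1}|\,|Ax-b|_2\le\epsilon F(h+2|x^*|+\eta\bone).
\]
The matrix $(I-\epsilon F)^{-1}=\sum_{n\ge0}(\epsilon F)^n$ is nonnegative, and the result follows.
\end{proof}

The bound covers the spread of $x$ as well as its mean. So the criterion cannot be met merely by adding large noise: the spread can be large only when the classical bound is itself large or inapplicable.

The next theorem concerns a single draw and makes no assumption on conditioning.

\begin{theorem}\label{thm:draw}
Let $x$ be Gaussian with $\oms(x)\le\epsilon\le1/2$. Then, for every $i$ and every $\lambda>0$,
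\[
 \pr(\omega_i(x)>\lambda)\le56\epsilon/\lambda,\qquad
 \bbE\,\omega_i(x)\le56\epsilon\log(1/\epsilon).
\]
In particular, the perturbation in \eqref{eq:op} satisfies $\bbE|\Delta A|\le56\epsilon\log(1/\epsilon)|A|$.
\end{theorem}

\begin{proof}
Let $(\rho,\chi)$ be jointly Gaussian, possibly degenerate, with any means and with $\bbE\rho^2\le1=\bbE\chi^2$. We claim that
\begin{equation}\label{eq:ratio}
 \pr(|\chi|<t|\rho|)\le14t,\qquad t>0 .
\end{equation}
We may assume that $t\le1$. Let $w=(w_1,w_2)^T$ be standard normal. If the means are zero, the pair can be represented with $\chi=w_1$ and $|\rho|\le\|w\|$. The probability is then at most $(2/\pi)\arcsin t\le t$.

In general, write $(\rho,\chi)^T=\mu+Vw$, and let $g$ be an independent standard normal variable. The pair $g\mu+Vw$ is centered and has the same second moments. The event in \eqref{eq:ratio} is unchanged when the pair is divided by $g$, so it has probability at most $t$ for $\mu+Vw/g$. Conditionally on any value of $g$ with $1/2\le|g|\le1$, the density of $w/g$ is everywhere at least a quarter of that of $w$. These values have probability more than $0.29$. Since $4/0.29<14$, \eqref{eq:ratio} follows.

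Fix $i$, and let $\sigma$ be the corresponding denominator in \eqref{eq:oms}. Put $\rho=(Ax-b)_i/(\epsilon\sigma)$, $\chi_0=1$ and $\chi_j=x_j/(\bbE x_j^2)^{1/2}$, omitting components that vanish identically. The denominator of $\omega_i(x)$ is $\sigma\sum_{j\ge0}\pi_j|\chi_j|$ for a fixed probability vector $\pi$. If $\omega_i(x)>\lambda$, then $\sum_j\pi_j|\chi_j|<(\epsilon/\lambda)|\rho|$. In that case the indices with $|\chi_j|<(2\epsilon/\lambda)|\rho|$ have $\pi$-mass at least $1/2$. By \eqref{eq:ratio}, their expected mass is at most $28\epsilon/\lambda$, and Markov's inequality gives the first bound.

Since $\omega_i\le1$, we have $\bbE\,\omega_i(x)\le\int_0^1\min\{1,56\epsilon/\lambda\}\,d\lambda$, which gives the second bound.
\end{proof}

For $\lambda,\delta\in(0,1)$, take $\epsilon=\lambda\delta/112$. With probability at least $1/2$, a draw has $\omega_i(x)\le\lambda$ in all but a fraction $\delta$ of the equations, and this can be checked. So, for every consistent system, an ordinary vector with this property is found in $O(\cN_AL^4/(\lambda\delta))$ expected flops.

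\section{Comparison with other iterative methods}\label{sec:comparison}

Table \ref{tab:comparison} collects the guarantees mentioned in Section \ref{sec:intro}. They concern different notions of error. The condition number can also be avoided by paying for the dimension. Conjugate gradients on the normal equations terminate after $O(m)$ products in exact arithmetic. For nonsingular systems with short inputs, Kelner \cite{kelner} has obtained a comparable bound in bit operations. These costs are at least quadratic in $m$.

\begin{table}[ht]
\caption{Guarantees in exact arithmetic, with cost in units of $O(\cN_A)$ flops. The symbol $\widetilde O$ hides logarithmic factors. The first row is an asymptotic rate, with $x^*$ and the columns of $A$ normalized to sum to one.}\label{tab:comparison}
\begin{center}\small
\begin{tabular}{l|lll}
\hline
 & Conditions & Error controlled & Cost\\
\hline
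EM \cite{cw} & $A\ge0$ nonsingular, $x^*>0$ & Kullback--Leibler & $\|A^{-1}\|_1^2\log(1/\epsilon)/\min_jx_j^*$\\
CG, normal equations & nonsingular & relative residual & $\min\{m,\kappa\log(1/\epsilon)\}$\\
Method of \cite{dnr} & nonsingular & normwise backward & $\widetilde O(1/\epsilon)$\\
Area convexity \cite{sherman,jt} & $\xi\ge|x^*|$ given & $|Ax-b|\le\epsilon|A|\xi$ & $\widetilde O(1/\epsilon)$\\
Algorithm \ref{alg:general} & consistent & $\oms(x)$ & $L^4/\epsilon$ (expected)\\
\hline
\end{tabular}
\end{center}
\end{table}

In the rest of this section we ask whether another iteration of the usual kind could do better.

\subsection{Limits of local methods}

Form the bipartite graph that joins equation $i$ to unknown $j$ if $a_{ij}\neq0$ or $i=j$. We say that a method has \emph{radius} $r$ and uses $\beta$ \emph{global bits} if its output for unknown $j$ is determined by the following:
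\begin{itemize}
\item the index $j$, and the indices, coefficients and right-hand sides of the equations within distance $r$ of unknown $j$;
\item the parameters $m_1,m_2,\cN_A,\epsilon,\eta$, a given upper bound for $L$, and a common random seed independent of the system;
\item a common string of $\beta$ bits, which may depend in any way on the whole system and the seed.
\end{itemize}
The output is $x_j$, or the row $C_j$ if the method returns a Gaussian vector. This is the local model of distributed computing \cite{linial}, supplemented by the global string.

Running $n$ iterations of Jacobi or of the algorithm of \cite{cw} gives radius $O(n)$. The same is true of unpreconditioned CG, MINRES and GMRES when their inner products are stored to finite precision, since these can be placed in the string. Sequential procedures, such as Gauss--Seidel sweeps and incomplete factorizations, are not covered.

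\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/2$ and $0<\eta\le1/4$. Consider a method with radius $r$ and $\beta$ global bits. Let $\ell>r$ be an odd integer with $\ell\ge3$, and let $P=8(\beta+2)$. In each part below there is a finite family of nonsingular systems of order $P\ell$, with at most two nonzero coefficients in each row and column and with $\|x^*\|_\infty\le\ell$. The conclusions hold for a uniformly chosen member, the given bound for $L$ being common to the family.
\begin{enumerate}
\item[(i)] If the method returns a Gaussian vector and $\ell<\log(1/(4\eta))/(9\epsilon)$, then
\[
 \pr(\oms(x)\le\epsilon)\le2^{\beta-P}.
\]
\item[(ii)] If the method returns a real vector, then
\[
 \pr(\omega(x)\le1/2)\le2^{\beta-P},\qquad
 \frac1{P\ell}\sum_i\bbE\,\omega_i(x)\ge\frac1{8\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each system consists of $P$ disjoint blocks of order $\ell$, and each block has one of two types. The types differ in a single equation, whose distance from a marked unknown is at least $\ell>r$. For a fixed seed and string, the outputs at the marked unknowns therefore do not depend on the types. We shall see that a successful output at a marked unknown determines the type of its block. So, for each seed, the method succeeds on at most $2^\beta$ of the $2^P$ systems.

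(i) Let $\theta=(1-\epsilon)/(1+\epsilon)$, so that $\theta\ge1/3$ and $\theta\ge e^{-3\epsilon}$. A block is
\[
 x_1=b_1\in\{0,1\},\qquad x_{i+1}-\theta^2x_i=0\quad(1\le i<\ell),
\]
and $x_\ell$ is marked. Assume that $\oms(x)\le\epsilon$, and put $\xi=|x|_2$. The triangle inequality gives
\[
 |\xi_{i+1}-\theta^2\xi_i|\le\epsilon(\xi_{i+1}+\theta^2\xi_i+2\eta).
\]
Rearranging each side,
\[
 \xi_{i+1}\le\theta\xi_i+3(1-\theta)\eta,\qquad
 \xi_{i+1}+\eta\ge\theta^3(\xi_i+\eta).
\]
If $b_1=0$, then $\xi_1\le\epsilon(\xi_1+\eta)$. Hence $\xi_1\le\eta$, and $\xi_\ell\le3\eta$ by induction. If $b_1=1$, then $1-\xi_1\le\epsilon(\xi_1+\eta+1)$. Hence $\xi_1+\eta\ge\theta$, and $\xi_\ell+\eta\ge e^{-9\epsilon\ell}>4\eta$. Thus $\xi_\ell=\|C_\ell\|$ determines the type.

(ii) A block consists of the equations
\[
 x_i-x_{i+1}=1\quad(1\le i<\ell),
\]
followed by either $x_\ell=1$ (positive type) or $-x_1=1$ (negative type). The middle unknown is marked. If no term $a_{ij}x_j$ of equation $i$ is positive, then with $s=\sum_j|a_{ij}x_j|$ we have
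\[
 \omega_i(x)\ge\frac{s+1}{s+1+2\eta}\ge\frac23 .
\]
Assume that $\omega_i(x)<2/3$ throughout a block. For the positive type, $x_\ell>0$, and $x_{i+1}>0$ forces $x_i>0$. For the negative type, $x_1<0$, and $x_i<0$ forces $x_{i+1}<0$. So the sign of the middle unknown is the type, which proves the first bound.

For a fixed seed and string, the blocks have the wrong sign independently, each with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $P/4$ are wrong is at most $e^{-P/8}$. A union bound over the strings shows that more than $P/4$ blocks are wrong with probability at least $1-2^\beta e^{-P/8}\ge3/4$. Each wrong block has an equation with $\omega_i\ge2/3$. Therefore $\sum_i\bbE\,\omega_i(x)\ge P/8$.
\end{proof}

For small $\eta$ and $\epsilon$, part (i) shows that radius of order $\epsilon^{-1}\log(1/\eta)$ is needed, unless the number of global bits is comparable to the number of blocks. Part (ii) shows that the rate in Theorem \ref{thm:draw} can be improved by logarithmic factors at most.

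Part (ii) also separates the two criteria. To guarantee $\omega(x)\le1/2$, a method needs $r(\beta+1)=\Omega(m)$. If $O(\log m)$ bits are shared in each iteration, this means $\Omega(\sqrt{m/\log m})$ iterations. On the same systems, and for fixed $\eta$, polylogarithmic radius suffices for $\oms(x)\le1/2$, as we now show.

\subsection{A local version of the algorithm}

Algorithm \ref{alg:general} takes inner products with $b$, because $b$ is a column of $B$. These can be avoided by giving each equation and each unknown its own copy of the zeroth coordinate. The upper and lower bounds then hold in the same model.

\begin{theorem}\label{thm:local}
Under the assumptions of Theorem \ref{thm:main}, let an upper bound $\overline L$ for $L$ be given. There is a method with radius $O(\epsilon^{-1}\overline L\log m)$ and no global bits that returns a Gaussian vector with $\oms(x)\le\epsilon$ with probability at least $1/2$.
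\end{theorem}

\begin{proof}
Let $B$ be the matrix of the homogeneous system
\[
 \sum_ja_{ij}z_j-b_it_i=0\quad(1\le i\le m_1),\qquad
 t_i-t_j'=0\quad(a_{ij}\ne0)
\]
in the unknowns $(z,t,t')$. It has no zero row or column, and at most $m^2$ rows. Its null vector $(x^*,\bone,\bone)$ has norm at most $m(1+\|x^*\|)$.

Run Algorithm \ref{alg:null} with tolerance $\epsilon'=\epsilon/66$ and with $T$ a sufficiently large constant multiple of $\overline L$. Take $X_0$ and the $\Gamma_t$ from the seed. By \eqref{eq:grad}, each inner iteration extends the radius by a constant, so the total radius is $O(TN)=O(\epsilon^{-1}\overline L\log m)$. Denote the rows of the output that belong to $z_j$, $t_i$ and $t_j'$ by $Z_j$, $y_i$ and $y_j'$. Return
\[
 x_j=Z_j\Phi(y_j')\gamma,
\]
with $x_j=0$ if $y_j'=0$.

Apply Theorem \ref{thm:null} with $\alpha=1/(4m)$ to each of the $m$ copies. With probability at least $1/2$, \eqref{eq:null} holds with tolerance $\epsilon'$, and all $\|y_i\|$ and $\|y_j'\|$ are at least
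\[
 \frac{2^T}{4m^2\sqrt K(1+\|x^*\|)}\ge\frac{6\sqrt T}{\epsilon'\eta}.
\]
Assume this event. For $a_{ij}\ne0$, \eqref{eq:null} gives $\|y_i-y_j'\|\le\epsilon'(\|y_i\|+2\|y_j'\|)$, and hence
\begin{equation}\label{eq:close}
 \|y_i-y_j'\|\le4\epsilon'\|y_j'\|\le\tfrac12\|y_j'\| .
\end{equation}
In a unit direction, the derivatives of $\|y\|^{-1}$, $u$ and $uu^T$ have norms at most $\|y\|^{-2}$, $\|y\|^{-1}$ and $2\|y\|^{-1}$. So the derivative of $\Phi$ has norm at most $4\|y\|^{-2}$, and \eqref{eq:close} yields
\[
 \|\Phi(y_i)-\Phi(y_j')\|\le64\epsilon'/\|y_j'\|.
\]

By \eqref{eq:Phi}, we have $(\bbE x_j^2)^{1/2}=\|Z_j\|/\|y_j'\|$ and
\[
 (Ax-b)_i=\Big(\sum_ja_{ij}Z_j-b_iy_i\Big)\Phi(y_i)\gamma
 +\sum_ja_{ij}Z_j\{\Phi(y_j')-\Phi(y_i)\}\gamma .
\]
By \eqref{eq:null}, \eqref{eq:Phi} and $\|y_i\|\ge\|y_j'\|/2$, the root mean square of the first term is at most the $i$th component of
\[
 \epsilon'(2|A|\,|x|_2+|b|)+\tfrac12\epsilon'\eta(|A|\bone+|b|).
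\]
That of the second term is at most $64\epsilon'(|A|\,|x|_2)_i$. Therefore $\oms(x)\le66\epsilon'=\epsilon$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Every consistent sparse system can be solved to mean square componentwise backward error $\epsilon$ at an expected cost equal to that of $O(L^4/\epsilon)$ products with its matrix. The proof rests on the identity \eqref{eq:hidden}. The scaling of the unknowns can be adapted at every stage and the exact solution is still amplified, provided that the adaptation uses only residuals and sketches.

The analysis assumes exact arithmetic. We have not optimized the constants or the power of $L$, and we make no claim about practical performance. The lower bounds concern local methods only, and the systems used to prove them are easily solved by substitution. We do not know whether a sequential algorithm can return, in nearly linear time, one real vector with small componentwise backward error in every equation of a general sparse system.

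\end{document}
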